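# TIGHT REGRET BOUNDS FOR ROUTING WITH STEEP CONGESTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online routing when each edge's delay is an unknown nondecreasing Lipschitz function of an adversarial flow, and noisy delays are observed on the chosen path. The existing $\tilde O(|E|T^{2/3})$ regret bound for this model grows at least linearly in the *steepness* $\Lambda$: the Lipschitz constant times the range of flows, in units where edge delays are at most 1.

We determine how far this bound can be improved. Consider networks with at most $m$ edges and paths of at most $D\le m/2$ edges, and let $K=\lfloor m/D\rfloor$. For noise range $\beta>0$, an adaptive adversary and all sufficiently large $T$, the minimax regret is
$$\Theta\Big(D\,\Big(\beta^2K\ln\tbinom{K+\Lambda}{K}\Big)^{1/3}\,T^{2/3}\Big),$$
with absolute constants. Steepness is therefore polynomially costly until $\Lambda$ reaches $K$, and only logarithmically costly afterwards. For an oblivious adversary, our bounds match up to a factor $(\ln K)^{1/3}$.

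## 1 INTRODUCTION

A road can be insensitive to traffic over a wide range of flows and then slow down abruptly. A navigation service may know that the delay is bounded and increases with the flow, yet have no idea where the slowdowns occur. A Lipschitz constant describes such a road poorly, since it permits the largest slope everywhere at once.

The paper *Robust Learning for Congestion-Aware Routing*, which we call [RL], gives a routing algorithm for nondecreasing $L$-Lipschitz congestion functions with regret
$$O\big(T^{2/3}\,|E|\,\log x_{max}\,(\beta\sqrt{\log T}+x_{max}L)\big).$$
It asks whether the dependence on the horizon or on $|E|$ can be improved. It also pays in full for $x_{max}L$, although a bounded monotone function can be steep on only a small part of its domain.

In this paper, we find the optimal dependence on all of these parameters at once, for adaptive flows and long horizons. Steepness and network size turn out to interact. On $K$ parallel edges, the regret grows like $(K\ln K)^{1/3}$ for gentle congestion functions, but like $K^{2/3}$, up to a logarithm, for steep ones.

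### 1.1 MODEL

The network is a directed multigraph with at most $m$ edges, whose simple paths have at most $D$ edges. Since $m$ is only an upper bound, we may assume $m\ge 2D$. Each edge has an unknown, nondecreasing, 1-Lipschitz function $f_e:[0,\Lambda]\to[0,1]$ with $f_e(0)=0$. Here $\Lambda$ is a positive integer.

After a change of units, $L$-Lipschitz functions on $[0,x_{max}]$ with a known delay bound $H$ have steepness $\Lambda=\lceil Lx_{max}/H\rceil$. The bound $H=Lx_{max}$ is always valid, so $\Lambda=1$ is exactly the function class of [RL].

On step $t=1,\dots,T$, an adversary announces a source, a destination and flows $x_e^t$. The algorithm selects a path $p_t$ from the set $P_t$ of simple paths between them. It observes $c_e^t=f_e(x_e^t)+\eta_e^t$ for each $e\in p_t$. The noise lies in $[-\beta/2,\beta/2]$ and has mean zero given the past, the request and $p_t$. It may be correlated across edges within a step. The regret is
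$$R_T=\mathbb E\sum_{t=1}^T\Big(\sum_{e\in p_t}f_e(x_e^t)-\min_{p\in P_t}\sum_{e\in p}f_e(x_e^t)\Big).$$

The adversary knows the functions $f_e$. It is *adaptive* if it also sees past routes and observations, and *oblivious* if it fixes all requests in advance. Throughout,
$$K=\lfloor m/D\rfloor\ge2,\qquad \Phi=\ln\binom{K+\Lambda}{K},\qquad T_0=(K\Phi)^{5/2}(\beta^2+\beta^{-4}).$$
All implied constants are absolute.

### 1.2 OUR CONTRIBUTION

Our main result is a lower bound.

**Theorem 1.1.** *For every $m\ge2D$ there is a network with the following property. For all $\Lambda$, all $\beta>0$ and all $T\ge T_0$, every randomized algorithm has*
$$R_T=\Omega\big(D(\beta^2K\Phi)^{1/3}\,T^{2/3}\big)$$
*for some congestion functions and some adaptive adversary. Against an oblivious adversary, the same holds with $\Phi/\ln K$ in place of $\Phi$. In both cases the noise is i.i.d. across edges and steps.*

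The adaptive bound is attained.

**Theorem 1.2.** *On every network, for every $T$ and against every adaptive adversary, Algorithm 1 has*
$$R_T=O\big(D(\beta^2K\Phi)^{1/3}\,T^{2/3}+D\sqrt{K\Phi T}\big).$$

The first term dominates when $T\ge T_0$. For such horizons and adaptive adversaries, we obtain the following rates.

| Regime | Minimax regret divided by $(\beta T)^{2/3}$ |
|---|---|
| $\Lambda=1$, the class of [RL] | $\Theta\big((D^2m\ln K)^{1/3}\big)$ |
| $\Lambda\le K$ | $\Theta\big((D^2m\,\Lambda\ln(1+K/\Lambda))^{1/3}\big)$ |
| $\Lambda\ge K$ | $\Theta\big((Dm^2\ln(1+\Lambda/K))^{1/3}\big)$ |
| Unrestricted path length | $\Theta\big(m\,(\ln(1+\Lambda))^{1/3}\big)$ |

Thus the factor $|E|T^{2/3}$ in [RL] is necessary on worst-case networks. The factor $\sqrt{\log T}$ can be removed, and the linear dependence on steepness can be reduced to the cube root of a logarithm.

When flows count vehicles, no Lipschitz assumption is needed.

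**Corollary 1.3.** *Let flows be integers in $\{0,\dots,T\}$, and let the $f_e$ be arbitrary nondecreasing functions into $[0,1]$ with $f_e(0)=0$. Fix $m\ge 2D$ and $\beta>0$. For all large $T$, the minimax regret against an adaptive adversary is $\Theta\big((\beta^2m^2D\ln T)^{1/3}T^{2/3}\big)$.*

### 1.3 RELATED WORK

**Comparison with nonparametric bandits.** The exponent $2/3$ is classical for Lipschitz contextual bandits (Rigollet & Zeevi, 2010; Slivkins, 2014), and we claim no novelty for it. The bounds there are polynomial in the Lipschitz constant. Chatterjee & Sen (2021) obtain $\tilde\Theta(T^{2/3})$ for two monotone arms that share an i.i.d. context, without a Lipschitz assumption. In our model each edge has its own adversarial context, which is what couples $K$ and $\Lambda$.

**Comparison with general reductions.** Qin & Zhang (2026), building on Foster & Rakhlin (2020) and Foster et al. (2020), reduce contextual semi-bandits to online regression. They obtain regret $\tilde O(\sqrt{mT\,\mathrm{Reg}})$, where $\mathrm{Reg}$ is the square-loss regret of the regression algorithm. Their lower bound concerns a worst-case finite function class.

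We use their log-barrier rule to select paths. Feeding their theorem one isotonic forecaster per edge, of the kind in Kotłowski et al. (2016), gives $\mathrm{Reg}=\tilde O(m^{2/3}(DT)^{1/3})$ and hence regret $\tilde O(DK^{5/6}T^{2/3})$. We replace square-loss regression by an asymmetric estimator. This lowers the exponent of $K$ to $2/3$ and gives the correct logarithm.

**Comparison with noisy search.** Querying a posterior quantile goes back to Horstein (1963), and the information bound for rare inputs is that of Verdú (1990). Multiplicative weights for noisy binary search appear in Burnashev & Zigangirov (1974) and Karp & Kleinberg (2007). Unequal treatment of the two kinds of mistakes comes from apple tasting (Helmbold et al., 2000).

Marinov & Zimmert (2021) use an adversary that withdraws a good arm before it can be exploited. Concatenating independent bandit problems, as our oblivious construction does, is the method of Agarwal et al. (2012).

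**Comparison with other routing work.** Awasthi et al. (2022) study congestion caused by the learner's own recent choices. We keep the external flows and the per-request benchmark of [RL].

## 2 DESCRIPTION OF THE CONSTRUCTION

In this section, we define the hard instance and the adaptive adversary. The analysis, and the oblivious variant, are in Appendix A.

### 2.1 INTUITION BEHIND THE CONSTRUCTION

Suppose that each of $K$ parallel edges is either cheap or more expensive by $\varepsilon$. Suppose also that, given the history, the edges are cheap independently, each with probability between $\Omega(1/K)$ and $1/2$. Then every choice has expected regret $\Omega(\varepsilon)$. The adversary wants to preserve this situation for as long as possible.

Each congestion function will be a staircase, with every rise hidden among $\Theta(\Lambda)$ positions. There are two ways to make one rise last. To compare them, count observations in units of $\beta^2/\varepsilon^2$.

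If $\Lambda\le K$, the adversary offers the positions one at a time. The chance that a position is cheap starts near $1/\Lambda$, and about $\ln(1+K/\Lambda)$ units are needed to push it well below $1/K$. If $\Lambda>K$, the adversary follows an extreme quantile of the posterior. Each unit then reveals only $O(1/K)$ nats, while about $\ln(1+\Lambda/K)$ nats are needed. Either way, the rise lasts for order $\Phi$ units.

### 2.2 OUR CONGESTION FUNCTIONS

The network consists of $D$ *bundles* in series, each made of $K$ parallel edges. Every request crosses the whole network, so the regret is the sum of the bundles' regrets.

Fix $\varepsilon\le1/40$, and let $M=40\Lambda$ and $N=\lfloor1/(40\varepsilon)\rfloor$. For a *level* $j\in\{0,\dots,N-1\}$ and a *position* $s\in\{1,\dots,M+1\}$, define the flow $x(j,s)=(jM+s-1)\varepsilon$. Given hidden values $\theta_{e,j}\in\{1,\dots,M\}$, set
$$f_e(x(j,s))=\begin{cases}j\varepsilon& s\le\theta_{e,j}\quad(\text{cheap}),\\ (j+1)\varepsilon& s>\theta_{e,j}\quad(\text{expensive}).\end{cases}$$
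This is consistent at $x(j,M+1)=x(j+1,1)$. Interpolate linearly and extend by a constant. Since $NM\varepsilon\le\Lambda$ and $N\varepsilon\le1$, these are valid congestion functions.

The noise is $\beta\zeta/2$, where $\zeta$ has density $\varphi(z)\propto(1-z^2)^4$ on $[-1,1]$. Let $\delta=\varepsilon/\beta$. At level $j$, the *normalized observation* $\frac2\beta\big(c_e^t-(j+\frac12)\varepsilon\big)$ has density $\varphi(z+\delta)$ on a cheap edge and $\varphi(z-\delta)$ on an expensive one. Let $Q_1$ and $Q_0$, respectively, be these two laws conditioned on $J=[-1+2\delta,1-2\delta]$.

### 2.3 DEFINING THE ADVERSARY

The hidden values are independent and uniform. Each bundle works through the levels in order. At the current level, every edge runs the procedure below for its own $\theta=\theta_{e,j}$.

The procedure makes *announcements* about $\theta$. We give these to the algorithm, which can only help it. Posteriors are computed from the announcements and the observations, using the likelihoods $Q_0$ and $Q_1$.

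**Sweep (if $\Lambda\le K$).** For $s=M,M-1,\dots,M/2+1$:

1. Offer position $s$ as long as the posterior probability that it is cheap lies in $[1/(2000K),1/2]$.
2. Announce whether $\theta=s$. If so, the edge *dies*.

The edge also dies when the loop ends.

**Zoom (if $\Lambda>K$).** Initially, and after each observation of the edge:

1. While some value $i$ has posterior probability at least $1/(4K)$, announce whether $\theta=i$. If so, the edge dies and the procedure stops.
2. Offer the largest position $s$ for which $\theta\ge s$ has posterior probability at least $1/(4K)$.

In Zoom, the offered position is cheap with probability less than $1/(2K)$, because every remaining value has probability less than $1/(4K)$.

Dead edges are offered position $M+1$. A level ends as soon as fewer than $k_0=\max\{2,\lceil K/8\rceil\}$ edges are alive. After the last level, or if a normalized observation falls outside $J$, all flows in the bundle are set to zero permanently.

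## 3 DESCRIPTION OF THE MATCHING ALGORITHM

### 3.1 INTUITION BEHIND THE ALGORITHM

The algorithm of [RL] keeps every estimate below the truth with high probability. This is expensive for steep functions, since a slightly smaller flow could always have a much smaller delay. We allow overestimates and correct them by random exploration. Exploration is shared among many edges, so we treat an overestimate as $K$ times more serious than an underestimate.

### 3.2 OUR COST ESTIMATION SCHEME

Fix a power of two $\varepsilon\le1/4$. For each *scale* $h\in\{\frac14,\frac18,\dots,\varepsilon\}$, split $[0,\Lambda]$ into $1/h$ equal *windows*. Split each window into $4\Lambda$ *cells* of length $h/4$, numbered $1,\dots,4\Lambda$ from the left.

There is one *test* for each edge $e$, scale $h$, window $W$ and multiple $u$ of $h$. Its task is to distinguish $f_e(x)<u+h$ from $f_e(x)>u+2h$ for $x\in W$. It stores weights $w_0,\dots,w_{4\Lambda}$, all initially 1. For $x$ in cell $s$, it supports two operations:

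- $\texttt{ask}(x)$ returns LOW if $K\sum_{i\ge s}w_i\ge\sum_{i<s}w_i$, and HIGH otherwise.
- $\texttt{update}(x,c)$ multiplies every $w_i$ with $i\ge s$ by $\xi=e^{-\lambda(c-y)}$, where $y=u+3h/2$ and $\lambda=h/(\beta^2+h^2)$.

### 3.3 DEFINING THE ALGORITHM

Let $E_t$ be the set of edges lying on some path of $P_t$. Let $\mathcal Q_t\subseteq[0,1]^{E_t}$ be the convex hull of the indicator vectors of these paths.

---

**Algorithm 1** Routing with asymmetric estimates. On each step $t$:

1. For each $e\in E_t$, set $u_e\leftarrow0$. Then, for $h=\frac14,\frac18,\dots,\varepsilon$, do the following at most twice:
   - Ask the test $(e,h,W,u_e)$ about $x_e^t$, where $W$ is the window containing $x_e^t$.
   - On HIGH, set $u_e\leftarrow u_e+h$. On LOW, go to the next scale.
2. Let $q$ minimize $\sum_{e\in E_t}\big(u_eq_e-\frac\varepsilon K\ln q_e\big)$ over $\mathcal Q_t$.
3. Draw $p_t\in P_t$ so that $\Pr[e\in p_t]=q_e$ for every $e\in E_t$.
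4. For each $e\in p_t$, call $\texttt{update}(x_e^t,c_e^t)$ on each test of $e$ that was asked on this step.

---

## 4 CONCLUSION

For adaptive flows and long horizons, we determined the minimax regret of congestion-aware routing up to an absolute constant. A single quantity, $\ln\binom{K+\Lambda}{K}$, controls both how long an adversary can hide a rise in cost and how many weighted mistakes a learner makes in locating it.

Two questions remain. For oblivious adversaries, our bounds differ by a factor $(\ln K)^{1/3}$. Also, Algorithm 1 solves a convex program over paths on every step, and we do not claim the time or space bounds of [RL]. It would be useful to reach the optimal regret with one shortest-path computation per request.

## REFERENCES

[RL] *Robust Learning for Congestion-Aware Routing.* Manuscript.

A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.

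P. Awasthi, K. Bhatia, S. Gollapudi, K. Kollias. Congested bandits: optimal routing via short-term resets. ICML, 2022.

M. Burnashev, K. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 1974.

S. Chatterjee, S. Sen. Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245, 2021.

D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.

D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

D. Helmbold, N. Littlestone, P. Long. Apple tasting. *Information and Computation*, 2000.

M. Horstein. Sequential transmission using noiseless feedback. *IEEE Trans. Information Theory*, 1963.

R. Karp, R. Kleinberg. Noisy binary search and its applications. SODA, 2007.

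W. Kotłowski, W. Koolen, A. Malek. Online isotonic regression. COLT, 2016.

T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.

H. Qin, C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.

P. Rigollet, A. Zeevi. Nonparametric bandits with covariates. COLT, 2010.

A. Slivkins. Contextual bandits with similarity information. *JMLR*, 2014.

S. Verdú. On channel capacity per unit cost. *IEEE Trans. Information Theory*, 1990.

## A PROOF OF THEOREM 1.1

We analyze one bundle, treating the hidden values and noise of the other bundles as internal randomness of the algorithm. In the *ideal experiment*, the normalized observations of this bundle are drawn from $Q_1$ or $Q_0$. Our first lemma lets us work in that experiment.

**Lemma A.1.** *There is an absolute constant $C_0$ such that the following hold for $\delta\le1/10$.*

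*(a) Both $\chi^2(Q_0\|Q_1)$ and $\chi^2(Q_1\|Q_0)$ are at most $\kappa:=C_0\delta^2$. Hence so are both KL divergences.*

*(b) The bundle's regret is at least $1-C_0T\delta^5$ times its regret in the ideal experiment.*

*Proof.* By symmetry, the two unconditioned laws give the same mass $\nu$ to the complement of $J$. We have $\nu\le\Pr[|\zeta|\ge1-3\delta]$, which is $O(\delta^5)$ and at most $1/2$.

For $z\in J$, put $w=1-|z|\ge2\delta$. On $[z-\delta,z+\delta]$ we have $\varphi=\Omega(w^4)$ and $|\varphi'|=O(w^3)$. Therefore
$$\frac{(\varphi(z+\delta)-\varphi(z-\delta))^2}{\varphi(z\pm\delta)}=O(\delta^2).$$
Integrating over $J$ and dividing by $1-\nu$ proves (a).

For (b), generate each observation by first tossing an independent coin that fails with probability $\nu$. On success, draw from $Q_0$ or $Q_1$ as appropriate. All $T$ coins succeed with probability at least $1-T\nu$, and conditionally on this event the run has the ideal law. Regret is nonnegative on the remaining event. □

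Lemmas A.2–A.5 concern the ideal experiment. Let $S$ be the number of observations of an edge, at one level, that it takes for the edge to die. We will use the standard estimate
$$\Phi\le\mu\ln\big(e(K+\Lambda)/\mu\big),\qquad \mu=\min\{K,\Lambda\}.\tag{1}$$

**Lemma A.2.** *If $\Lambda\le K$, then Sweep satisfies $\Pr[S\ge\Phi/(2\kappa)]\ge1/4$.*

*Proof.* When position $s$ is first offered, the posterior is uniform on $\{1,\dots,s\}$, because these values give the same likelihood to everything seen so far. The odds that $s$ is cheap are then $1/(s-1)\in[1/M,1/20]$.

Let $Z_n$ be the likelihood ratio of $Q_1$ to $Q_0$ for the first $n$ observations at this position, and let $\rho=25K/\Lambda$. Sweep leaves the position only when the odds exceed 1 or fall below $1/(1000K)$. This requires $Z_n>20$ or $Z_n<1/\rho$.

Condition on $\theta\le M/2$, which has probability $1/2$. Every offered position is then expensive. So $Z_n$ is a nonnegative martingale with mean 1, and $1/Z_n$ is a submartingale with mean at most $e^{\kappa n}$. Apply Doob's inequality to both. The probability of leaving within $\lfloor\ln\rho/(2\kappa)\rfloor$ observations is at most
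$$1/20+\rho^{-1/2}\le1/4.$$

By Markov's inequality, with conditional probability at least $1/2$, at most half of the $M/2$ positions are left this early. In that case, by (1),
$$S\ge\frac M4\cdot\frac{\ln\rho}{2\kappa}=\frac{5\Lambda\ln(25K/\Lambda)}{\kappa}\ge\frac\Phi\kappa.\qquad\square$$

The next lemma handles steep functions. Its point is that the announcements cannot locate $\theta$ unless the noisy observations have already done much of the work.

**Lemma A.3.** *If $\Lambda>K$, then Zoom satisfies $\Pr[S\ge\Phi/(2\kappa)]\ge1/2$.*

*Proof.* Let $n=\lfloor\Phi/(2\kappa)\rfloor$ and $\pi=\Pr[S\le n]$. Run Zoom until the edge dies, or until $n$ observations and the announcements following them have been made. Let $I$ be the mutual information between $\theta$ and this transcript.

The quantity $I$ is the expected KL divergence of the final posterior from the uniform prior. If the edge dies, that posterior is a point mass. Hence $I\ge\pi\ln M$.

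We bound $I$ from above by the chain rule. An observation at a position that is cheap with probability $q$ contributes at most $q\,\mathrm{KL}(Q_1\|Q_0)\le\kappa/(2K)$. An announcement about a value of posterior probability $r\ge1/(4K)$ contributes its binary entropy, which is at most $r\ln(e/r)\le r\ln(4eK)$.

That announcement kills the edge with conditional probability $r$. So the sum of $r$ over all announcements has expectation $\pi$, and
$$\pi\ln(40\Lambda)\le I\le\frac{n\kappa}{2K}+\pi\ln(4eK).$$
Since $\Lambda>K$, inequality (1) gives
$$\ln\frac{10\Lambda}{eK}\ge\frac12\ln\frac{2e\Lambda}K\ge\frac{\Phi}{2K}.$$
Thus $\pi\le n\kappa/\Phi\le1/2$. □

We now pass from one edge to a bundle.

**Lemma A.4.** *There is an absolute constant $c_1>0$ such that, if $T\le c_1NK\Phi/\kappa$, the adaptive adversary causes regret $\Omega(\varepsilon T)$ in the bundle.*

*Proof.* Call a step *active* if the last level has not yet ended. Condition on the history before an active step, including the announcements, and on the algorithm's choice. The prior and the likelihood both factor over edges, so the edges are cheap independently.

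The chosen edge is expensive with probability at least $1/2$. At least $k_0-1\ge K/16$ other edges are alive, and each is cheap with probability at least $1/(2000K)$. The conditional regret is therefore at least
$$\frac\varepsilon2\big(1-e^{-1/32000}\big)=\Omega(\varepsilon).$$

It remains to show that all $T$ steps are active with constant probability. Give each pair $(e,j)$ its own random tape for generating observations. Its lifetime $S_{e,j}$ is then determined by $\theta_{e,j}$ and the tape, whatever the algorithm does. These lifetimes are independent.

Let $B_j$ be the number of edges with $S_{e,j}\ge\Phi/(2\kappa)$, and let $Y_j=(B_j-k_0+1)^+$. At most $k_0-1$ edges survive level $j$. So completing that level takes at least $Y_j\Phi/(2\kappa)$ steps.

We bound $\mathbb EY_j$ using Lemmas A.2 and A.3.

- If $K>16$, then $\mathbb EY_j\ge K/4-K/8$.
- If $K\le16$, then with probability at least $4^{-16}$ we have $B_j=K$, and so $Y_j=K-1\ge K/2$.

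Thus $\mathbb EY_j\ge cK$ for an absolute $c>0$. Since $\sum_jY_j\le NK$ always, it follows that $\sum_jY_j\ge cNK/2$ with probability at least $c/2$. On this event all $T$ steps are active, provided $c_1\le c/4$. □

For the oblivious bound we keep the staircases but change the prior and the flows.

**Lemma A.5.** *There is an absolute constant $c_2>0$ such that, if $\kappa\le1/100$ and $T\le c_2NK\Phi/(\kappa\ln K)$, an oblivious adversary causes regret $\Omega(\varepsilon T)$ in the bundle.*

*Proof.* Choose integers $n$ and $k$ as follows.

- If $M\ge30K$, let $k=\lfloor\ln M/\ln(30K)\rfloor$ and $n=10Kk$.
- Otherwise, let $k=1$ and $n=10\Lambda$.

In both cases $n\le10Kk$. The number of binary strings of length $n$ with at most $k$ ones is at most $M$: it is at most $(en/k)^k\le(30K)^k$ in the first case, and equals $n+1$ in the second. Moreover $n=\Omega(\Phi/\ln K)$, because $\Phi\le\min\{K\ln(1+\Lambda),\Lambda\ln(1+K)\}$.

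For each edge and level, independently draw such a string. Each bit equals one with probability $r=1/(100K)$, independently, until $k$ ones have appeared. The edge is then dead, and its remaining bits are zero. Let $\theta$ be the lexicographic rank of the string.

Each level has $n$ phases of $\tau=\lfloor K/(100\kappa)\rfloor$ steps. In phase $i$, a live edge with earlier bits $b_1\dots b_{i-1}$ is offered the rank of the first string that begins with $b_1\dots b_{i-1}1$. This position is cheap exactly when $b_i=1$. Dead edges are offered $M+1$. The flows depend only on the hidden values, so the adversary is oblivious.

Fix a phase, and condition on all earlier bits and history. Let $a$ be the number of live edges. Their current bits $b_e$ are independent Bernoulli$(r)$ variables, so some edge is cheap with probability at least $ar(1-ar)\ge0.99ar$.

Fix a step of the phase, and let $n_e$ be the number of times $e$ is chosen during the phase. For a live edge $e$, Pinsker's inequality and the chain rule give
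$$\Pr[e\text{ chosen}\mid b_e=1]\le\Pr[e\text{ chosen}\mid b_e=0]+\sqrt{\tfrac\kappa2\,\mathbb E[n_e\mid b_e=0]}.$$
Conditioning on $b_e=0$ increases nonnegative expectations by a factor of at most $1/(1-r)\le1.01$. Sum over the live edges and apply Cauchy–Schwarz. The chosen edge is cheap with probability at most
$$r\big(1.01+\sqrt{\kappa\tau K}\big)\le r(1.01+0.1K).$$

Since $nr\le k/10$, Markov's inequality gives $\mathbb Ea\ge0.9K$. The expected regret of the step is therefore at least
$$\varepsilon r\,(0.891K-1.01-0.1K)\ge\varepsilon/400.$$
The schedule lasts $Nn\tau=\Omega(NK\Phi/(\kappa\ln K))$ steps, which proves the lemma. □

We can now prove the main theorem.

*Proof of Theorem 1.1.* Let $\varepsilon=c\,(\beta^2K\Phi/T)^{1/3}$ for a small absolute constant $c$. The assumption $T\ge T_0$ implies that $T$ is at least each of $\beta^2K\Phi$, $K\Phi/\beta$ and $(K\Phi/\beta)^{5/2}$. These give, in turn,
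$$\varepsilon\le c,\qquad\delta\le c,\qquad T\delta^5\le c^5.$$
For small $c$, the construction is therefore valid, $\kappa\le 1/100$, and Lemma A.1(b) loses at most a factor 2. Also $N\ge1/(80\varepsilon)$, so
$$\frac{NK\Phi}{\kappa}\ge\frac{\beta^2K\Phi}{80C_0\varepsilon^3}=\frac{T}{80C_0c^3}\ge\frac T{c_1}.$$

By Lemma A.4, each of the $D$ bundles has regret $\Omega(\varepsilon T)$ on average over the hidden values. Some choice of these values thus gives $R_T=\Omega(D\varepsilon T)$. For the oblivious bound, divide $\varepsilon$ by $(\ln K)^{1/3}$ and use Lemma A.5. □

## B PROOF OF THEOREM 1.2

An answer of the test $(e,h,W,u)$ is a *false high* if it is HIGH and $f_e(x)<u+h$. It is a *false low* if it is LOW and $f_e(x)>u+2h$. We first bound these mistakes, using a separate potential for each kind.

**Lemma B.1.** *Fix a test. Let $F_{\rm hi}$ and $F_{\rm lo}$ count its false highs and false lows on steps when it is updated. Then*
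$$\mathbb E[F_{\rm lo}+KF_{\rm hi}]\le512\,\Phi\,\frac{\beta^2+h^2}{h^2}.$$

*Proof.* Let $n=4\Lambda$ and $\alpha=\lambda h/16\le1/16$. Call a cell *low* if $f_e\le y-h/4$ throughout it, and *high* if $f_e\ge y+h/4$ throughout it. By monotonicity, the low cells are $1,\dots,a$ and the high cells are $b+1,\dots,n$, for some $a\le b$. By the Lipschitz property, false highs occur only in low cells and false lows only in high cells.

Below, expectations are conditional on everything preceding the noise. In a high cell, Hoeffding's lemma and $\lambda\beta^2\le h$ give
$$\mathbb E\,\xi\le e^{-\lambda h/4+\lambda^2\beta^2/8}\le e^{-2\alpha}\le1-\alpha.$$
Likewise, $\mathbb E\,\xi^{-1}\le1-\alpha$ in a low cell.

*False highs.* Let $A_s=\sum_{i<s}w_i/w_a$, and define
$$U=\ln(1+A_a/K)\ge0.$$
Initially $U\le\ln(1+n/K)$. An update in a cell $s>a$ leaves $U$ unchanged. An update in a cell $s\le a$ replaces $A_a$ by $A_a-A_s+A_s/\xi$. By Jensen's inequality, $U$ then decreases in expectation by at least $\alpha A_s/(K+A_a)$.

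If the answer was HIGH, then $A_s>K(A_a-A_s+1)\ge K+A_a-A_s$. The expected decrease is then at least $\alpha/2$. Summing over steps,
$$\mathbb EF_{\rm hi}\le\frac2\alpha\ln\Big(1+\frac nK\Big).$$

*False lows.* For $i\ge b$, let $G_i=w_b+\dots+w_i$, and define
$$V=\sum_{i=b+1}^n\ln(1+z_i)\ge0,\qquad z_i=\frac{Kw_i}{G_{i-1}}.$$
Initially
$$V\le\sum_{k=1}^n\ln\Big(1+\frac Kk\Big)=\ln\binom{K+n}K.\tag{2}$$

An update in a cell $s\le b$ scales $w_b,\dots,w_n$ equally and leaves $V$ unchanged. Consider an update in a cell $s>b$, and put $G=G_{s-1}$. The terms with $i<s$ do not change. For $i\ge s$, the value $z_i$ becomes
$$\frac{K\xi w_i}{G+\xi(G_{i-1}-G)},$$
which is increasing and concave in $\xi$. At $\xi=1-\alpha$ it equals
$$z_i\Big(1-\frac{\alpha G}{(1-\alpha)G_{i-1}+\alpha G}\Big)\le z_i\Big(1-\frac{\alpha G}{G_{i-1}}\Big).$$
By Jensen's inequality, $V$ decreases in expectation by at least
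$$\alpha\sum_{i\ge s}\frac G{G_{i-1}}\cdot\frac{z_i}{1+z_i}.\tag{3}$$

Suppose the answer was LOW, so that $K\sum_{i\ge s}w_i\ge G$. Let $j$ be the first index with $K(w_s+\dots+w_j)\ge G$. For $s\le i\le j$ we have $G_{i-1}\le2G$, and hence $\sum_{i=s}^jz_i\ge1/2$. The function $z/(1+z)$ is increasing and subadditive, so (3) is at least $\alpha\cdot\frac12\cdot\frac13$. Therefore
$$\mathbb EF_{\rm lo}\le\frac6\alpha\ln\binom{K+n}K.$$

Finally, $K\ln(1+n/K)\le\ln\binom{K+n}K$. Also $\ln\binom{K+n}K\le4\Phi$, because the terms of the sum in (2) are decreasing. The total is at most $32\Phi/\alpha$, as claimed. □

The next lemma combines the scales. It charges errors only to tests near the graph of $f_e$, and monotonicity ensures that there are few of these. Let $u_e^t$ be the final estimate on step $t$. Put $d_e^t=f_e(x_e^t)-u_e^t$ and
$$\ell_e^t=\big((d_e^t-2\varepsilon)^+\big)^2+K\big((-d_e^t)^+\big)^2.$$

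**Lemma B.2.** *For every edge $e$, we have $\mathbb E\sum_{t:\,e\in p_t}\ell_e^t=O\big(\Phi(1+\beta^2/\varepsilon)\big)$.*

*Proof.* Call a test $(e,h,W,u)$ *relevant* if $u\le f_e(x)\le u+4h$ for some $x\in W$. If $f_e$ rises by $v$ over $W$, then at most $5+v/h$ values of $u$ are relevant. There are $1/h$ windows, and their rises sum to at most 1. So scale $h$ has at most $6/h$ relevant tests.

Fix a step, and write $f=f_e(x_e^t)$. As long as no answer is false, the running estimate $u$ satisfies $0\le f-u\le4h$ during scale $h$, and $0\le f-u\le2h$ at its end. Indeed, a HIGH that is not false reduces $f-u$ by $h$ and keeps it nonnegative. A LOW that is not false certifies $f-u\le2h$.

Note also that $u$ never decreases. From any question at scale $h$ onwards, it increases by at most $4h$ in total. There are two ways to have $\ell_e^t>0$.

Case 1: $u_e^t>f$. The answer that first takes $u$ above $f$ is a false high, at some scale $h$. Just before it we have $u\le f<u+h$. So its test is relevant and $u_e^t-f\le4h$, which gives $\ell_e^t\le16Kh^2$.

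Case 2: $u_e^t<f-2\varepsilon$. Some answer is false, and there is no false high. Let $h$ be the scale of the first false low. At that moment $u\le f\le u+4h$. So its test is relevant and $\ell_e^t\le16h^2$.

If $e\in p_t$, the charged test is updated. By Lemma B.1, the expected total is at most
$$\sum_h\frac6h\cdot16h^2\cdot512\,\Phi\,\frac{\beta^2+h^2}{h^2}=O\Big(\Phi\sum_h\Big(\frac{\beta^2}h+h\Big)\Big)=O\big(\Phi(1+\beta^2/\varepsilon)\big).\qquad\square$$

The last lemma is the usual log-barrier calculation, with the two signs of the error kept apart.

**Lemma B.3.** *Given the past and the request, the expected regret of step $t$ is at most $5D\varepsilon+\frac1{4\varepsilon}\sum_eq_e\ell_e^t$.*

*Proof.* Let $p^*$ be an optimal path, and drop the index $t$. All coordinates of $q$ are positive. First-order optimality in the direction of $p^*$ gives
$$\sum_eq_eu_e-\sum_{e\in p^*}u_e\le\frac{m\varepsilon}K-\sum_{e\in p^*}\frac{\varepsilon}{Kq_e}.$$
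Since $m\le2DK$, the expected regret is at most
$$2D\varepsilon+\sum_eq_ed_e+\sum_{e\in p^*}\Big(-d_e-\frac\varepsilon{Kq_e}\Big).$$
By the AM–GM inequality,
$$d_e\le3\varepsilon+\frac{((d_e-2\varepsilon)^+)^2}{4\varepsilon},\qquad -d_e-\frac\varepsilon{Kq_e}\le\frac{Kq_e((-d_e)^+)^2}{4\varepsilon}.$$
The claim follows from $\sum_eq_e\le D$. □

*Proof of Theorem 1.2.* The loss $\ell_e^t$ is determined before $p_t$ is drawn, so $\mathbb E[q_e\ell_e^t]=\mathbb E[\mathbf 1\{e\in p_t\}\ell_e^t]$. Lemmas B.2 and B.3, with $m\le2DK$, give
$$R_T=O\Big(DT\varepsilon+DK\Phi\Big(\frac1\varepsilon+\frac{\beta^2}{\varepsilon^2}\Big)\Big).$$
Let $\varepsilon$ be $\max\{(\beta^2K\Phi/T)^{1/3},(K\Phi/T)^{1/2}\}$, rounded up to a power of two. This gives the stated bound. If that value exceeds $1/4$, use $\varepsilon=1/4$, and the theorem follows from $R_T\le DT$. □

## C PROOF OF COROLLARY 1.3

For the upper bound, interpolate each $f_e$ linearly. The result is 1-Lipschitz on $[0,T]$, so Theorem 1.2 applies with $\Lambda=T$ and $\Phi\le K\ln(1+T)$.

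For the lower bound, use the construction of Theorem 1.1 with $\Lambda=\lceil\sqrt T\rceil$. For large $T$ we have $\Phi=\Theta(K\ln T)$ and $T\ge T_0$. All offered flows are multiples of $\varepsilon$. Dividing them by $\varepsilon$ gives integers of size at most $\Lambda/\varepsilon$, which is at most $T$ for large $T$.

Both bounds have order $D(\beta^2K^2\ln T)^{1/3}T^{2/3}$, and $D^3K^2=\Theta(m^2D)$. □
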